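# A Universal Crawler for Directed and Undirected Configuration Networks with Separated Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crawler must be chosen, and usually tuned, before the network is known, and a choice that suits one statistic can be poor for another. We show that in the configuration model this choice can be postponed until after the crawl. We give one crawler, Count-Stratified Sampling (CSS), whose output on an $n$-node network can be converted into that of *any* adaptive crawler making $B$ neighbor-list queries and $J$ uniform jumps. The error is at most $n^{-4}$ in total variation. CSS makes the same $J$ jumps and $J+B\,\mathrm{polylog}(n)$ queries.

The result covers undirected networks and directed networks with invisible in-edges, with arbitrary node labels. It needs two conditions: large in-degrees are equal or differ by a fixed factor, and no $B$ nodes hold more than an eighth of the total out-degree. On directed networks a logarithmic overhead is necessary, and without the first condition the overhead must be polynomial.

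We also determine, up to logarithmic factors, the cost of estimating the whole out-degree distribution when in-edges are invisible. Here the networks are power-law configuration networks whose out-degrees are at least two and at most proportional to in-degrees. With exponent $\beta$ and unit-cost jumps, the cost is $n^{(\beta-2)/(\beta-1)}$ for $2<\beta<3$ and $n^{(\beta-1)/\beta}$ for $\beta>3$.

## 1. Introduction

Large networks are often measured through an interface that returns one node's label and neighbor list per request. From a limited number of requests, one wants statistics such as the degree distribution or the frequency of a label among the best-connected nodes. Uniformly random nodes may also be available, usually at a higher price.

Many crawlers have been designed for this purpose, and each has its own error profile. Murai, Ribeiro, Towsley and Wang [16] unify several of them in Directed Unbiased Frontier Sampling (DUFS). They find by simulation that its best parameters depend on the price of a jump, on the visibility of in-edges, and on whether the head or the tail of a distribution is wanted. Their analysis on power-law networks compares two idealized methods, uniform node sampling and uniform edge sampling.

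That comparison raises two questions about *all* crawlers. Does a crawler have to be matched to its task? And what does the degree distribution cost when in-edges are hidden? We study both questions for networks wired uniformly at random given their degrees.

**Contributions.**

1. *A universal crawler.* CSS can reproduce, in distribution, the data of every adaptive crawler with a given budget, at a polylogarithmic overhead in queries and none in jumps (Theorem 4.1). The degrees must be separated and diffuse, as defined in Section 2. The competing crawler may be built for one task and one degree sequence.
2. *No choice between head and tail.* Under the same conditions, one CSS crawl supports, for every label frequency, an estimator as accurate as that of the best crawler for that frequency (Corollary 4.2).
3. *The cost of the out-degree distribution.* On a class of directed power-law networks, we obtain upper and lower bounds that match up to logarithms for every jump cost between $1$ and $n$ (Theorem 5.1). Separation is not needed here. The exponent is discontinuous at $\beta=3$.
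4. *Limits of universality.* On directed networks, a logarithmic overhead is unavoidable, and without separation a polynomial one is (Proposition 6.1).

**Outline.** Section 2 defines the model and Section 3 collects the tools. Section 4 presents CSS. Section 5 treats degree distributions, and Section 6 examines the assumptions. Related work and conclusions are in Sections 7 and 8. The appendices prove the two theorems.

## 2. Terminology and setting

A *profile* $D$ is a multiset of $n\ge2$ triples $(a,b,\ell)$, each consisting of an in-degree, an out-degree and a label. We require $\sum a=\sum b=m\le n^2$. The pair $(b,\ell)$ is the node's *mark*. To form the random network $G(D)$, assign the triples to the names $1,\dots,n$ by a uniform permutation and wire the nodes as described below. Loops and parallel edges are kept.

A crawler knows $n$ and has two operations.

- A *jump* returns a uniformly random name.
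- A *query* takes a name that the crawler has already received. It returns that node's mark and its out-neighbors, with multiplicities.

A *$(B,J)$-crawler* is any adaptive randomized algorithm making at most $B$ queries and $J$ jumps. Its *transcript* consists of its coins and everything it receives.

### Input scenarios

In the *directed scenario*, node $v$ has $a_v$ in-stubs and $b_v$ out-stubs, and a uniform bijection joins out-stubs to in-stubs. In-edges are invisible. An interface that displays in-degrees is covered by including $a_v$ in the label.

In the *undirected scenario*, $a_v=b_v$ is the degree, and the $m$ stubs are joined by a uniform perfect matching. Every neighbor is an out-neighbor.

**Definition 2.1.** Let $0<\eta\le1$. A profile is *$\eta$-separated* if any two distinct in-degrees larger than $\eta^{-2}\ln n$ differ by a factor of at least $1+\eta$. It is *$B$-diffuse* if its $B$ largest out-degrees sum to at most $m/8$.

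Separation confines large in-degrees to a logarithmic scale. It does not restrict how many nodes have each in-degree, or how marks depend on in-degrees.

## 3. Background

### 3.1 Walk-based crawlers

Frontier Sampling [18] coordinates several random walks on an undirected network. The Directed Unbiased Random Walk [19] handles hidden in-edges by building an undirected graph as it goes and making occasional jumps. DUFS [16] combines the two. Once their queries and jumps are capped, all three are $(B,J)$-crawlers, whatever their parameters. So are breadth-first search and any rule that steers by observed labels or degrees.

### 3.2 Reading a random network one edge at a time

A *step* reads a uniformly chosen unread entry from the list of a queried node. The node named in that entry is *hit*. In an undirected network, the edge then counts as read at both ends. *Time $t$* is the moment after $t$ steps, and the *count* $N_x(t)$ is the number of hits on $x$ so far. The *history* is the sequence of hits and queries, together with the marks of the queried nodes.

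Suppose that decisions do not depend on unread entries. Given the assignment of triples and the history, the unmatched stubs are still matched uniformly. Hence

$$
\Pr(\text{step }t\text{ hits }x)=\frac{r_x}{M_t},\qquad
M_t=\begin{cases}m-t+1&\text{(directed)},\\ m-2t+1&\text{(undirected)}.\end{cases}\tag{1}
$$

Here $r_x$ is the number of stubs of $x$ available to receive the edge. If $x$ is unqueried, then $r_x=a_x-N_x(t-1)$. In the directed scenario, the hits follow a uniformly random ordering of the in-stubs, whichever nodes are queried.

**Lemma 3.1.** *Fix a crawler, its coins and its jump results. Let $H$ be a history in which $v$ and $w$ are unqueried. For an assignment $\omega$, let $\sigma\omega$ be obtained by exchanging the triples of $v$ and $w$ if $N_v=N_w$ or $a_v=a_w$, and let $\sigma\omega=\omega$ otherwise. Then $\sigma$ is an involution and $\Pr(\sigma\omega,H)=\Pr(\omega,H)$.*

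*Proof.* The exchange preserves the condition that triggers it, so $\sigma$ is an involution. All assignments are equally likely. By (1), an unqueried node $x$ enters $\Pr(H\mid\omega)$ only through the factor $a_x(a_x-1)\cdots(a_x-N_x+1)$. In either case, the exchange preserves the product of the factors of $v$ and $w$. ∎

We also use the adaptive Chernoff bounds. Let $Y_i\in[0,1]$ be adapted, with conditional means $p_i$. For $\mu>0$ and $0<\delta\le1$,

$$
\begin{aligned}
\Pr\Big(\exists t:\ \textstyle\sum_{i\le t}Y_i\ge(1+\delta)\mu,\ \sum_{i\le t}p_i\le\mu\Big)&\le e^{-\delta^2\mu/3},\\
\Pr\Big(\exists t:\ \textstyle\sum_{i\le t}Y_i\le(1-\delta)\mu,\ \sum_{i\le t}p_i\ge\mu\Big)&\le e^{-\delta^2\mu/2}.
\end{aligned}\tag{2}
$$

Both follow from the maximal inequality for the supermartingale $\exp(\lambda\sum Y_i-(e^\lambda-1)\sum p_i)$. The ordinary Chernoff bounds also hold for sampling without replacement [11].

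## 4. Simulating every crawler with a single crawl

### 4.1 Count-Stratified Sampling

By Lemma 3.1, unqueried nodes with equal counts are interchangeable. A crawler's only real decision is therefore which count to query next. CSS prepares for every such decision by querying a batch of nodes of each count in advance.

Two difficulties arise. First, counts change, so batches must be replaced. We show that polylogarithmically many replacements suffice, even if the crawl reads far more than $B$ edges. Second, there may be polynomially many distinct counts. However, the time of a node's $K$-th hit locates its in-degree within a factor $1+\eta$, for a suitable logarithmic $K$. Under separation, this lets us merge all larger counts.

Let $C$ be a sufficiently large absolute constant, and put

$$K=\lceil C\eta^{-2}\ln n\rceil,\qquad q=3B+\lceil C\ln n\rceil .$$

Divide time into *epochs* $[t_i,t_{i+1})$, where $t_0=0$ and $t_{i+1}=t_i+1+\lfloor t_i/(32K)\rfloor$. For $1\le k<K$, *stratum $k$* consists of the nodes whose current count is $k$. *Stratum $K$* consists of the nodes whose $K$-th hit occurred in the current epoch.

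> **Algorithm 1: CSS$(B,J,\eta)$**
>
> 1. Make $J$ jumps and query the nodes returned.
> 2. While some queried node has an unread entry:
>    - Perform a step from the earliest queried such node.
>    - If a new epoch has begun, set the quota of every stratum to $q$.
>    - For $k=1,\dots,K$: while stratum $k$ has positive quota and contains an unqueried node, query the one with the smallest name and reduce the quota by one.

The nodes queried for one stratum during one epoch form a *batch*. A batch is *full* if it has $q$ nodes. Note that CSS never consults a mark when choosing a node from a stratum.

### 4.2 Estimation

**Theorem 4.1.** *In either scenario, CSS$(B,J,\eta)$ makes $J$ jumps and at most*

$$J+O\big(\eta^{-4}(B+\ln n)\ln^3 n\big)$$

*queries. For every $(B,J)$-crawler $A$ there is a randomized map $\Psi_A$, not depending on the profile, with the following property. If $D$ is $\eta$-separated and $B$-diffuse, then on $G(D)$*

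$$d_{\rm TV}\big(\Psi_A(\text{transcript of CSS}),\ \text{transcript of }A\big)\le n^{-4}.$$

The proof is in Appendix A. The map runs $A$ once and needs no further access to the network. Both distributions include the randomness of the wiring, so the theorem applies to statistics of the profile. These include joint degree distributions and label frequencies within any degree range.

Following [16], the normalized error of an estimate $\hat\theta$ of $\theta$ is $\mathrm{NRMSE}=\sqrt{\mathbb E(\hat\theta-\theta)^2}/\theta$.

**Corollary 4.2.** *Let $\theta(D)$ be the fraction of nodes whose triple lies in a given set. For every $[0,1]$-valued estimator based on a $(B,J)$-crawler, there is an estimator based on CSS$(B,J,\eta)$ whose NRMSE is larger by at most $1/n$ on every $\eta$-separated, $B$-diffuse profile with $\theta(D)>0$.*

*Proof.* Compose the estimator with $\Psi_A$. The mean squared error grows by at most $n^{-4}$, and $\theta\ge1/n$. ∎

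The estimator still depends on the task, but the crawl does not. In particular, every parameter setting of DUFS within the budget can be replayed from the same data.

## 5. Results on degree distribution estimation

We now take the directed scenario with no labels, so in-degrees are hidden. A query costs $1$ and a jump costs $c$. Let $F(d)$ be the number of nodes with out-degree at least $d$.

Fix $\beta>2$ and write $\alpha=\beta-1$. Let $\mathcal P(\beta,L)$ be the set of profiles such that, for all $x\ge1$ and all nodes $v$,

$$
\#\{v:a_v\ge x\}\le Lnx^{-\alpha},\qquad F(x)\ge\lfloor nx^{-\alpha}/L\rfloor,\qquad 2\le b_v\le L(a_v+1).\tag{3}
$$

The last condition lets a crawl keep growing, and ensures that nodes with many out-edges also attract links.

**Theorem 5.1.** *Fix $\beta>2$ with $\beta\ne3$, a sufficiently large $L$, and $0<\varepsilon\le1/40$. Put $\kappa=\beta-2$ if $\beta<3$ and $\kappa=\beta-1$ if $\beta>3$. Let $1\le c\le n$. Consider crawlers that, for every $D\in\mathcal P(\beta,L)$, with probability at least $2/3$ estimate all values $F(d)$ within a factor $1\pm\varepsilon$. Up to a factor $(\ln n)^{O(1)}$, the least budget for which such a crawler exists is*

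$$W=(c\,n^{\kappa})^{1/(1+\kappa)}.$$

The proof is in Appendix B.

| Exponent | Cost, up to logarithms | Limit as $\beta\to3$, for $c=1$ |
|---|---|---|
| $2<\beta<3$ | $c^{1/(\beta-1)}\,n^{(\beta-2)/(\beta-1)}$ | $n^{1/2}$ |
| $\beta>3$ | $c^{1/\beta}\,n^{(\beta-1)/\beta}$ | $n^{2/3}$ |

The formula reflects a division of labor. After $T$ steps, counts identify the nodes whose in-degree is well above $n/T$. Well below that level, crawled edges do not determine $F(d)$ over this class, and about $d^{\alpha}$ jumps are needed, as in plain uniform sampling. For $\beta<3$, the hubs found so far supply enough edges to identify further hubs, so $T$ can far exceed the number of queries. For $\beta>3$, no crawler can achieve this throughout the class.

## 6. Discussion: universality in the absence of separation

Every profile with maximum in-degree at most $\Delta$, where $\Delta\ge\ln n$, is $\eta$-separated for $\eta=\sqrt{\ln n/\Delta}$. Theorem 4.1 therefore covers *all* $B$-diffuse profiles of this kind with $J+O(\Delta^2(B+\ln n)\ln n)$ queries. Some polynomial loss is unavoidable.

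**Proposition 6.1.** *In the directed scenario, let $n$ be large and $3\le B\le\sqrt n$. Suppose that a crawler $U$ can simulate every $(B,1)$-crawler, in the sense of Theorem 4.1, with error $1/10$.*

1. *If it does so on all $1$-separated, $B$-diffuse profiles, it needs $\Omega(B\ln n)$ queries.*
2. *If it does so on all $B$-diffuse profiles, it needs $\Omega\big(B\,(n/(B\ln n))^{1/3}\big)$ queries.*

*Proof.* Give one hub out-degree $n$ and every other node out-degree $16$. Then $m=17n-16$, and the profile is $B$-diffuse. Form groups $j=1,\dots,R$ of $B-2$ nodes each, with in-degree $j^2\lceil C'\ln n\rceil$ in group $j$. Take $R=\Theta((n/(B\ln n))^{1/3})$ such that these in-degrees sum to at most $n$. The hub receives all remaining in-stubs. Label the $i$-th node of group $j$ with $(j,i,z_{ji})$, where $z_{ji}$ is a bit.

Crawler $A_j$ jumps, queries the result, and queries a random entry of its list. This finds the hub with probability at least $0.9$. With probability $1-o(1)$, every node of in-degree $a$ has count $an/m+O(\sqrt{a\ln n})$ after $n$ steps. For a large constant $C'$, these counts identify the groups. Then $A_j$ queries all of group $j$.

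Thus each bit can be recovered from the transcript of $U$ with probability at least $3/4$. Choose the bits independently and uniformly. The bit of an unqueried node is guessed with probability $1/2$, so $U$ queries each group member with probability at least $1/2$. This proves part 2. For part 1, keep only the $\Theta(\ln n)$ groups whose index is a power of two. ∎

## 7. Related work

**Crawling random networks.** Exposing a configuration network through randomly ordered stubs is a standard technique. Achlioptas et al. [1] use it to analyze traceroute sampling. Kurant et al. [14] use it to show that common traversals discover nodes in the same degree-biased order. Selecting nodes by how often they have been seen is also an existing idea, used for network covering [2] and for finding hubs [3]. Our algorithms build on both ideas. These works analyze particular strategies, whereas Theorem 4.1 simulates all of them.

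**Canonical algorithms.** Comparing experiments by simulating one from another is due to Blackwell [4]. The closest analogues of Theorem 4.1 that we know are the canonical property testers. They lose a quadratic factor on dense graphs [10] and an exponential one on bounded-degree graphs [9]. Czumaj et al. [7] convert constant-query testers that see in-edges into sublinear testers that do not, for bounded degrees. Those results hold on worst-case graphs. We assume random wiring, and obtain a polylogarithmic overhead with unbounded degrees.

**Estimating degree distributions.** Eden et al. [8] estimate the degree distribution of arbitrary sparse undirected graphs with a power-law lower bound, using $\tilde O(n^{1-1/\beta})$ node, degree and single-neighbor queries. Worst-case crawling bounds for vertex averages and network size appear in [6, 13]. Cerf et al. [5] show that a search in a scale-free network reaches the largest hubs after about $n^{(\beta-2)/(\beta-1)}$ edges. Limits on recovering in-degrees, or set sizes, from independent samples are studied in [12, 15]. Our lower bound adapts the moment-matching method for support-size estimation [17, 20] and combines it with a bound on the number of edges an adaptive crawler can read.

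## 8. Conclusion

On separated, diffuse configuration networks, tailoring a crawler to its task saves at most a polylogarithmic factor in queries. On the power-law class (3), the cost of the out-degree distribution with hidden in-edges is determined up to logarithms for $\beta\neq3$.

Both results concern uniformly wired multigraphs, and our overhead is too large to serve as practical guidance. We leave open simple graphs, networks with clustering or communities, directed networks that return full in-neighbor lists, and the case $\beta=3$.

## Appendix A. Proof of Theorem 4.1

We have $t_1=1$, $t_{i+1}\ge(1+1/(32K))t_i$ and $m\le n^2$, so there are $O(K\ln n)$ epochs. Each uses at most $Kq$ queries. This gives the query bound.

For the simulation, fix the coins of $A$ and the $J$ jump results of CSS. The jumps of $A$ are answered with these names, in order. It suffices to prove the bound for each such choice.

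### A.1 The replay

The map $\Psi_A$ runs $A$ on a simulated crawl, called the *replay*. Step $t$ of the replay is derived from step $t$ of CSS. We say that CSS *queries* nodes and that the replay *opens* them.

At time $t$, let $Q$ be the set of nodes queried by CSS, including those selected just after step $t$. Let $O$ be the set of opened nodes. Counts now refer to the replay. A node is *light* if its count lies in $[1,K)$, and *heavy* if its count is at least $K$. The *epoch of a heavy node* is the epoch of its $K$-th hit.

The replay maintains two objects.

- A permutation $\varphi$, initially the identity. Node $\varphi(v)$ plays the node that $A$ calls $v$, and a hit on $x$ is reported as a hit on $\varphi^{-1}(x)$.
- A *stock* of nodes. A node joins it when CSS queries it. It leaves when it is opened or gives away its mark.

**Requests.** Suppose that $A$ asks for a node $v$ that it has not yet queried. Put $x=\varphi(v)$.

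- **(a)** If $x$ is in stock, open it.
- **(b)** Otherwise, if $x$ is light, take a stock node $y$ from the current batch of stratum $N_x$ that still has count $N_x$. Exchange the roles of $x$ and $y$ in $\varphi$, and open $y$.
- **(c)** Otherwise, if $x$ is heavy, take a stock node $y$ from the stratum-$K$ batch of the epoch of $x$. Exchange the marks of $x$ and $y$, remove $y$ from stock, and open $x$.

Ties are broken by name. In each case the mark of the opened node is known from CSS, and it is reported to $A$.

The cases are exhaustive. A requested name with count zero came from a jump and has never been moved by $\varphi$, so it is in stock. Each request removes exactly one node from stock.

**Steps.** After opening a node, the replay makes steps until that node's list is complete.

In the directed scenario, it copies the corresponding hits of CSS. In the undirected scenario, it copies a hit that falls outside $Q\cup O$. If the hit of CSS falls inside $Q\cup O$, the replay instead matches its current stub to a uniformly random other stub on $Q\cup O$ that is unmatched in the replay. For this purpose it takes the degree of a node opened in (c) to be that of $y$.

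**Two consequences.** Nodes outside $Q\cup O$ have received the same hits in both processes. A node enters $O\setminus Q$ only through (c), after CSS passed over it at its $K$-th hit, and CSS never queries it later. Therefore:

1. The batches are determined by the hits of the replay.
2. The batch used in (b) or (c) is full.

For the second statement, either $x\notin Q$, so the quota of its stratum was exhausted, or $x$ earlier gave away its mark as a member of that same full batch. Since $q>B$, a node $y$ always exists in (c).

The replay *fails* if one of the following happens:

- **(F1)** No suitable $y$ exists in (b).
- **(F2)** $a_x\ne a_y$ in (c).
- **(F3)** The replay needs a step after CSS has halted.

The output of $\Psi_A$ after a failure is irrelevant.

### A.2 The replay has the correct law

Until failure, every replay step obeys (1), conditionally on the assignment and on the past of both processes. This is immediate in the directed scenario. In the undirected scenario, a node $x\notin Q\cup O$ has the same $r_x$ in both processes, and $M_t$ is also the same. The remaining probability is spread uniformly over the remaining available stubs, so each of them receives $1/M_t$.

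Define an *ideal crawl* as follows. It holds an assignment $\omega$ of triples to the names used by $A$, initially uniform. It draws each step from (1) and answers each request from $\omega$. It also computes $\varphi$, the batches and the stock by the rules above, which require only its history. Before answering a request of type (b) or (c), it applies the map $\sigma$ of Lemma 3.1 to the pair $v,\varphi^{-1}(y)$. This bookkeeping continues whether or not $\sigma$ changes $\omega$. After (F1), the ideal crawl makes no more exchanges.

By induction, the assignment and history of the ideal crawl always have the same joint law as in a true run of $A$. Steps and answers preserve this by construction. Exchanges preserve it by Lemma 3.1, because the exchanged pair is a function of the history.

Until failure, the replay follows the transitions of the ideal crawl, with $\omega(v)$ equal to the current triple of $\varphi(v)$. Indeed, (b) exchanges two triples with equal counts, and (c) exchanges two triples with equal in-degrees. Hence the total variation error is at most the probability of failure.

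### A.3 Failure is unlikely

Stop the replay at its first failure. It uses the marks of at most $B$ distinct nodes, so it makes at most $m/8$ steps. Thus $3m/4\le M_t\le m$, and $h(t)=\sum_{i\le t}1/M_i$ satisfies $t/m\le h(t)\le1/6$.

We claim that, with probability at least $1-n^{-4}$, the following four statements hold. The first three concern every node $x$, for as long as it is unopened. Write $a=a_x$.

**(G1)** *$N_x(t)<\max(K,a/2)$.*

The conditional hit probabilities sum to at most $a/6$. Apply (2) with $\mu=\max(K,a/2)/2$ and $\delta=1$. The exceptional probability is at most $e^{-K/6}$. In particular, an unopened heavy node has $a>2K$ and more than $a/2$ stubs available.

**(G2)** *If $N_x(t)<K$, then $at\le4Km$.*

This is trivial for $a\le2K$. Otherwise, each step hits $x$ with probability at least $a/(2m)$ while its count is below $K$. Apply (2) with $\mu=2K$ and $\delta=1/2$. The exceptional probability is at most $e^{-K/4}$.

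**(G3)** *If $a>2K$ and the $K$-th hit on $x$ occurs at step $T$, then*

$$(1-\eta/8)\,h(T)<g(a)<(1+\eta/8)\,h(T),\qquad\text{where } g(a)=\sum_{i=0}^{K-1}\frac1{a-i}.$$

Up to the $K$-th hit, put $Y_t=(a/2)/(a-N_x(t-1))$ if step $t$ hits $x$, and $Y_t=0$ otherwise. Then $Y_t\in[0,1]$, and its conditional mean is $a/(2M_t)$. At step $T$, the $Y_t$ sum to $ag(a)/2\ge K/2$, and their conditional means sum to $ah(T)/2$. Apply (2) with $\delta=\eta/8$ and $\mu=ag(a)/(2(1\pm\delta))$. The exceptional probability is at most $2e^{-\eta^2K/768}$.

**(G4)** *The members of a batch of a stratum $k<K$ receive fewer than $q/2$ hits in total between their selection and the end of the epoch.*

Let the epoch start at $t_i\ge1$. Count only hits on members with $a\le4Km/t_i$. Under (G2), these are all the members. Each step hits one of them with probability at most $16Kq/(3t_i)$. At most $t_i/(32K)$ steps of the epoch follow time $t_i$, so these probabilities sum to at most $q/6$. By (2) with $\mu=q/4$ and $\delta=1$, the exceptional probability is at most $e^{-q/12}$.

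There are $n$ nodes and at most $n^4$ possible nonempty batches. A union bound proves the claim when $C$ is large. It remains to exclude the three failures.

*Excluding (F1).* The batch is full. By (G4), more than $q/2>B$ of its members keep their count, and fewer than $B$ have left the stock.

*Excluding (F2).* Suppose two unopened nodes receive their $K$-th hits at steps $T\le T'$ of one epoch. Then $T'-T\le T/(32K)$, so $h(T')\le(1+1/(24K))h(T)$. By (G1), both in-degrees exceed $2K$. By (G3), their values of $g$ differ by a factor less than

$$\frac{1+\eta/8}{1-\eta/8}\Big(1+\frac1{24K}\Big)<1+\eta .$$

On the other hand, $a'\ge(1+\eta)a$ implies $g(a)\ge(1+\eta)g(a')$, term by term. Separation therefore forces the two in-degrees to be equal.

*Excluding (F3).* In the directed scenario, the opened nodes carry the marks of distinct members of $Q$. The steps requested by the replay therefore never exceed the total out-degree of $Q$.

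In the undirected scenario, let $u(X)$ and $r(X)$ be the numbers of unmatched stubs on a set $X$ in CSS and in the replay, respectively. The two processes have the same total, and they agree outside $Q\cup O$. Hence

$$u(Q)=r(O)+r(Q\setminus O)-u(O\setminus Q).$$

Group the nodes of $O\setminus Q$ by epoch. A nonempty group has at most $B$ nodes, all of one degree $a$, so it contributes at most $Ba$ to $u(O\setminus Q)$. The full stratum-$K$ batch of that epoch has at least $2B$ unopened members, also of degree $a$. By (G1), they contribute at least $Ba$ to $r(Q\setminus O)$. Thus $u(Q)\ge r(O)$, and CSS has an unread entry whenever the replay needs a step. ∎

## Appendix B. Proof of Theorem 5.1

Constants may depend on $\beta$, $L$ and $\varepsilon$, and "whp" means with probability $1-o(1)$. We omit rounding of large parameters. By (3), we have $2n\le m=O(n)$, and

$$\text{the }s\text{ largest in-degrees or out-degrees sum to }O\big(n(s/n)^{1-1/\alpha}\big).\tag{4}$$

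Also, $c(n/W)^\kappa=W$ and $\max(c,n^{\kappa/(1+\kappa)})\le W\le n$.

### B.1 Upper bound

Put $B=\min(W,n/\ln^{C_0}n)$, where $C_0$ is a large constant.

**A sieve.** Counts are hypergeometric. Hence whp, for all $v$ and all $T\le m$,

$$|N_v(T)-a_vT/m|\le a_vT/(4m)+O(\ln n).$$

Put $x(T)=(n/T)\ln^{3/2}n$. For $x\ge x(T)$, define $S(x,T)=\{v:N_v(T)\ge c_1xT/n\}$, where $c_1>0$ is a small constant. A node with $b_v\ge x$ has $a_v\ge x/(2L)$, and every member of $S(x,T)$ has $a_v=\Omega(x)$. Therefore

$$\{v:b_v\ge x\}\subseteq S(x,T),\qquad |S(x,T)|=O(nx^{-\alpha}).\tag{5}$$

**Stage 1: starting the crawl.** Make $\ln^2n$ jumps and query the results, which are distinct whp. Then query every node hit in the first $T_0=B\ln^2n$ steps.

By (4), each of these steps hits a new node with probability at least $0.9$. By (2), whp at least $t/2$ of the first $t$ steps do so, for every $t$ with $\ln^2n\le t\le T_0$ that the crawl reaches. Every node supplies at least two entries, so the crawl reaches step $T_0$. If $\beta>3$, put $T_1=T_0$ and skip Stage 2.

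**Stage 2: collecting hubs when $\beta<3$.** Here $B\ge n^{1-1/\alpha}$, so $n\,x(T_0)^{-\alpha}\to\infty$. Put $x_B=(n/B)^{1/\alpha}$ and start with $T=T_0$.

While $x=x(T)$ exceeds $x_B$, query $S(x,T)$. By (3) and (5), this takes $O(B)$ queries, and the nodes queried have total out-degree at least

$$\frac{nx^{1-\alpha}}{2L}=\frac{T\,x^{2-\alpha}}{2L\ln^{3/2}n}\ge2T .$$

The inequality holds because $\alpha<2$ and $x>x_B\ge\ln^{C_0/\alpha}n$. So we can double $T$.

After $O(\ln n)$ rounds, $x(T)\le x_B$. Query $S(x_B,T)$, using $O(B)$ more queries. At least $T_1=Bx_B/(2L)$ steps are now available.

**Stage 3: estimation.** In both cases $(n/T_1)^\alpha=O((n/B)^\kappa)$. Hence $d_0=x(T_1)$ satisfies $d_0^\alpha\le(W/c)(\ln n)^{O(1)}=o(n)$.

For $d\le d_0$, we have $F(d)/n=\Omega(d_0^{-\alpha})$. Make $d_0^\alpha\ln^2n$ further jumps and query the results. Whp this estimates all these values within $1\pm\varepsilon$.

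For $d>d_0$, choose $x=2^id_0$ with $x\le d<2x$. By (5), $S(x,T_1)$ contains every node counted by $F(d)$. If this set has at most $\ln^2n$ members, query them all. Otherwise (3) and (5) give $F(d)=\Omega(|S(x,T_1)|)$, so $\ln^2n$ uniform samples from the set suffice whp for all such $d$. Only $O(\ln n)$ values of $x$ are needed.

The total cost is $W(\ln n)^{O(1)}$ whp. The crawler stops if it would exceed this budget.

### B.2 How many edges a crawler can read

**Lemma B.1.** *Let $\beta>3$ and $\ln^2n\le B\le n/\ln^3n$. Suppose that $D\in\mathcal P(\beta,L)$ has at least $n/5$ nodes of in-degree one. For every $(B,B)$-crawler, the queried nodes have total out-degree less than $T=B\ln^2n$ whp.*

*Proof.* Let the crawler read each list in full when it receives it. Let $X_1,\dots,X_m$ be the owners of the randomly ordered in-stubs. Since $\alpha>2$, we have $\mathbb E\,b_{X_i}=\sum_v a_vb_v/m=O(1)$. Summing over dyadic values of $t$ shows that

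$$\Gamma=\max_t\ t^{-1}\sum_{i\le t}b_{X_i}$$

has expectation $O(\ln n)$.

Put $\rho=n/(20m)$. Whp, for every $t\ge B/\rho$, at least $2\rho t$ of the first $t$ hits fall on nodes of in-degree one. On this event, at least $\rho t$ unqueried nodes have count one at every time $t\ge B/\rho$.

If the total out-degree reaches $T$, then the nodes queried at times $t<T$ already reach it. Split these nodes by their count when queried.

- *Count zero.* These came from jumps, so their expected total out-degree is $O(B)$.
- *Count at least two.* Fix $0<\gamma<\min(1,\alpha-2)$. Then $\Pr(N_v(T)\ge2)\le\min(1,(a_vT/m)^2)\le(a_vT/m)^{1+\gamma}$. Since $\sum_v b_va_v^{1+\gamma}=O(n)$, the expected total is $O(T(T/n)^\gamma)=o(T)$.
- *Count one, at a time $t<B/\rho$.* The total is at most $\sum_{i\le B/\rho}b_{X_i}$, whose expectation is $O(B)$.
- *Count one, when at least $\rho t$ unqueried nodes have count one.* By Lemma 3.1, all these nodes have the same expected out-degree given the history. Their average out-degree is at most $\Gamma/\rho$. The expected total over $B$ queries is therefore $O(B\ln n)$.

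These cases are exhaustive whp, and each expected total is $o(T)$. Markov's inequality finishes the proof. ∎

### B.3 Lower bound

Suppose a crawler has budget $B=W/\ln^{C_1}n$, where $C_1$ is a large constant. It makes at most $B$ queries and $J=B/c$ jumps. We may assume $J\ge1$, since otherwise it observes nothing.

For $\beta<3$, let $T$ be the bound (4) with $s=B$. For $\beta>3$, let $T=B\ln^2n$. Let $d$ be the least even integer at least $(J\ln n)^{1/\alpha}$, and put

$$\tau=T/n,\qquad \nu=\lfloor nd^{-\alpha}\rfloor,\qquad k=\lceil\log_2n\rceil .$$

We have $\tau^\alpha=O((B/n)^\kappa\ln^{2\alpha}n)$, as well as $J(B/n)^\kappa=(\ln n)^{-C_1(1+\kappa)}$ and $J\le n^{\kappa/(1+\kappa)}$. For large $C_1$, it follows that

$$\tau dk^4\le\tfrac18,\qquad d,\nu\to\infty,\qquad d^2=o(n),\qquad J\nu=o(n).\tag{6}$$

**Two laws with matching moments.** Put $w_0=-1$, and for $1\le j\le k$ put

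$$w_j=\prod_{1\le i\le k,\ i\ne j}\frac{i^4}{i^4-j^4}.$$

Lagrange interpolation at zero gives $\sum_{j=0}^k w_j\,p(j^4)=0$ for every polynomial $p$ of degree less than $k$. Factoring $i^4-j^4=(i^2-j^2)(i^2+j^2)$ gives, for $j\ge1$,

$$|w_j|=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\prod_{i\ne j}\frac{i^2}{i^2+j^2}\le2^{2-j}.$$

The positive and negative parts of $w$ thus have a common mass $Z\in[1,4]$. Normalize them and place the $j$-th weight at $dj^4$. This gives probability laws $\mu^+$ and $\mu^-$ with equal means and with second moments $O(d^2)$. Moreover, $\mu^+(0)=0$ and $\mu^-(0)=1/Z$.

Now keep each of $a\sim\mu^\pm$ stubs independently with probability $\tau$. The generating functions of the two resulting counts differ by

$$\frac1Z\sum_jw_j\big(1+\tau(z-1)\big)^{dj^4}=\frac1Z\sum_{r\ge k}\tau^r(z-1)^r\sum_jw_j\binom{dj^4}{r}.$$

The terms with $r<k$ vanish by the interpolation identity. By (6), the absolute values of the coefficients sum to at most

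$$5\sum_{r\ge k}(2\tau dk^4)^r=O(n^{-2}).\tag{7}$$

**Two random profiles.** Under each of two hypotheses, the profile has five blocks.

1. *Core.* For $i\le n/4$, one node with $a=b=\lceil(n/i)^{1/\alpha}\rceil$.
2. *Singletons.* There are $n/4$ nodes with $(a,b)=(1,2)$.
3. *Test nodes.* There are $\nu$ independent nodes, each *large* with probability $1/3$ and *small* otherwise. Under hypothesis 0, large nodes draw $a$ from $\mu^+$ and small nodes from $\mu^-$. Under hypothesis 1, the two laws are exchanged. If $a=0$, set $b=2$. Otherwise set $b=2+d$ for a large node and $b=2+d/2$ for a small one.
4. *Reservoir.* There are $n/4$ nodes with $a=0$. Of these, $Y$ have $b=3$ and the rest have $b=2$, where $Y$ is chosen to make $\sum a=\sum b$.
5. *Filler.* The remaining nodes have $b=2$ and $a\in\{5,6\}$.

A test node has the same expected in-degree under both hypotheses. Its expected out-degree is $2+(d/3)(2-1/Z)$ under both. Since $\nu d=o(n)$, a single choice of filler gives $\mathbb EY=n/8+O(1)$ in both cases. Also $\operatorname{Var}Y=O(\nu d^2)$, so $0\le Y\le n/4$ whp, and the profile is then well defined.

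The expected number of test nodes with $a\ge dj^4$ is at most $2^{3-j}\nu$. By Markov's inequality, this number is at most $(L/2)\,n(dj^4)^{-\alpha}$ for all $j\ge1$, except with probability at most $\sum_j2^{4-j}j^{4\alpha}/L$. The other requirements of (3) hold by construction. So for large $L$, the profile belongs to $\mathcal P(\beta,L)$ with probability at least $0.99-o(1)$.

The core contributes $(1+o(1))\nu$ to $F(d)$. Whp, $F(d)=(4/3+o(1))\nu$ under hypothesis 0, and $F(d)\le(5/4+o(1))\nu$ under hypothesis 1. Since $\varepsilon\le1/40$, a crawler as in the theorem identifies each hypothesis with probability at least $0.65$ for large $n$.

**The hypotheses are indistinguishable.** Order the in-stubs by independent uniform stamps in $[0,1]$. Consider a *record* that contains:

- the block of every name;
- for every node, its number of stamps below $\tau$, and its out-degree if that number is positive;
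- the $J$ jump results, with their out-degrees.

Since $m\ge2n$, whp at least $T$ stamps lie below $\tau$. On profiles in $\mathcal P(\beta,L)$, the crawler reads at most $T$ entries whp, by (4) or Lemma B.1. It can then be run from the record alone, by ordering the recorded stubs uniformly at random. It therefore suffices to show that the two laws of the record are within $o(1)$ in total variation.

First, the probability that some jump lands on a test node is at most $J\nu/n=o(1)$.

Next, the reservoir is observed only through jumps. These reveal at most $J=o(n)$ of its out-degrees, sampled without replacement. Compare this sample with the one obtained when $Y$ is replaced by $n/8$. Given the earlier draws, the two probabilities of drawing $b=3$ differ by $O(|Y-n/8|/n)$, and the second lies in $[1/3,2/3]$. By the chain rule for relative entropy and Pinsker's inequality, the replacement changes the record in total variation by

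$$O\big(\sqrt J\ \mathbb E|Y-n/8|/n\big)=O\big(d\sqrt{J\nu}/n\big)=o(1).$$

After these two changes, only the stamp counts and recorded out-degrees of the test nodes depend on the hypothesis. These observations are independent across nodes. Each is a function of the node's stamp count and of whether it is large or small. By (7), their joint laws differ by $O(\nu/n^2)=o(1)$.

No test based on the record can therefore succeed with probability $0.6$ under both hypotheses. This contradiction proves the lower bound. ∎
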